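\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\allowdisplaybreaks

\title{The price of degree correction in testing for community structure in sparse weighted networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network of bounded average degree, the degree parameters of the nodes cannot be estimated consistently. We study what this costs when testing for two communities in the edge weights, in a multiplicative degree-corrected model on an Erd\H{o}s--R\'enyi graph with smooth noise. With known degree parameters, the critical average degree is the Kesten--Stigum value $1/\lambda$, where $\lambda$ is the information in one edge. We prove that with unknown degree parameters it is strictly larger, at every signal strength. As the signal becomes weak, it equals $1/\lambda+2+2\gamma^2+\rho^2+o(1)$, where $\gamma$ is Efron's curvature of the noise family and $\rho$ is the skewness of its score. In this limit each unknown parameter costs exactly one edge if the weights are lognormal, and more otherwise. A signed-polygon test, designed for the given alternative, attains the limit and is valid for every i.i.d.\ noise law under the null.
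\end{abstract}

\section{Introduction}

The edges of many networks carry weights, such as volumes of trade or frequencies of contact. A weight can be large because its endpoints lie in the same community, or because one endpoint has large weights with all its neighbours. Degree-corrected block models separate the two explanations by giving each node a parameter of its own. A test for community structure must then deal with as many nuisance parameters as there are nodes.

For unweighted networks, such tests have been built from subgraph counts \cite{GL17} and signed polygons \cite{JKL21}. For weighted networks, \cite{YS22} studies information-theoretic limits in exponential families and \cite{LL24} studies the choice of the number of communities. Yuan, Hossain and Shang \cite{YHS23} propose a self-normalized signed-triangle test and an empirical likelihood test for a general degree-corrected weighted model. They assume that the average degree diverges, so that the degree parameters can be replaced by estimates.

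When the average degree is bounded, there are sharp thresholds of Kesten--Stigum type for the block model \cite{MNS15} and for its versions with edge labels or weights \cite{HLM12,LMX15}; see also \cite{SM22,MSS25}. In the unweighted degree-corrected model, the recovery threshold is attained by a method that makes no use of the degree parameters \cite{GLM17,GLM18}. One might therefore expect degree correction to be free. However, each parameter now enters only a bounded number of observations, as in the problem of Neyman and Scott \cite{NS48}. The effect of this on regression in networks is studied in \cite{JW19}. To our knowledge, its effect on the detection threshold has not been determined.

In this paper we show that degree correction is not free for weighted networks, and we compute its price. We consider two communities and multiplicative noise with a smooth density. First, at every signal strength, there is an interval of average degrees above the Kesten--Stigum threshold in which no test is consistent. Second, as the signal becomes weak, the length of this interval converges to an explicit constant $\kappa\geq2$. This constant is a deficiency in the sense of Hodges and Lehmann \cite{HL70}, and it involves the curvature of Efron \cite{E75}. The impossibility results apply to all tests, whatever their computational cost.

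Section \ref{main} states the results and Section \ref{ex} gives examples. Section \ref{proof} contains the proofs.

\medskip
\noindent{\bf Notation:} We write $i\sim j$ if $i$ and $j$ are adjacent, $D_i$ for the degree of $i$, and $I[\cdot]$ for an indicator. For a density $f$, we put $\E_fh=\int hf$. KL is the Kullback--Leibler divergence. A set of edges is even if it has even degree at every node.

\section{Main results}\label{main}

Fix $0<c_1<c_2$ and let $J=[\log c_1,\log c_2]$.

\begin{Definition}
Let $d>0$, $\tau\geq0$, $w\in[c_1,c_2]^n$, and let $F$ be a law on $\mathbb R$. In the model $\mathcal G(d,w,\tau,F)$ we observe
\[
A_{ij}=\xi_{ij}\,w_iw_j\exp(\tau\sigma_i\sigma_j+\eps_{ij}),\qquad 1\leq i<j\leq n,
\]
where $\xi_{ij}\sim\mathrm{Bernoulli}(d/n)$, the labels $\sigma_i$ are uniform on $\{-1,1\}$, $\eps_{ij}\sim F$, and all these variables are independent.
\end{Definition}

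With $a_i=\log w_i$, the data are the graph and the log-weights $Y_{ij}=a_i+a_j+\tau\sigma_i\sigma_j+\eps_{ij}$ of its edges. Throughout the paper $f$ is a density such that
\begin{equation}\label{ass}
f=e^{-V},\quad V\in C^4(\mathbb R),\quad V'',V''',V''''\text{ are bounded},\quad \int y^8f(y)\,dy<\infty.
\end{equation}
Given $\tau>0$, we test
\[
H_0:\ A\sim\mathcal G(d,w,0,F)\text{ for some }w,F,\qquad
H_1:\ A\sim\mathcal G(d,w,\tau,f)\text{ for some }w.
\]
Let $\mathcal R_n(d,\tau)$ be the infimum over tests of the largest type I error plus the largest type II error. Deleting edges at random shows that $\mathcal R_n$ is nonincreasing in $d$. The critical average degree is
\[
d^*(\tau)=\inf\{d:\ \mathcal R_n(d,\tau)\to0\text{ as }n\to\infty\}.
\]

Define
\[
f_0(y)=\frac{f(y-\tau)+f(y+\tau)}2,\qquad X(y)=\frac{f(y-\tau)-f(y+\tau)}{2f_0(y)},\qquad \lambda=\int f_0X^2 .
\]
The null model with noise $f_0$ is obtained from the alternative by replacing the products $\sigma_i\sigma_j$ with independent signs. The two models agree on every tree. If $w$ is known, the problem is a labelled block model and its threshold is $d=1/\lambda$; see \cite{HLM12,LMX15} for finite label sets. Our first theorem shows that this value is never attained when $w$ is unknown.

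\begin{Theorem}\label{strict}
Suppose (\ref{ass}) holds. For every $\tau>0$ there is $d>1/\lambda$ such that $\liminf_n\mathcal R_n(d,\tau)>0$. In particular, $d^*(\tau)>1/\lambda$.
\end{Theorem}

To describe the gap, let $s=V'$ be the score, let $I=\E_fs^2=\E_fs'$, and put
\begin{equation}\label{kappa}
\kappa=\frac{2\,\E_f(s')^2}{I^2}+\frac{2(\E_fss')^2}{I^3}=2+2\gamma^2+\rho^2 .
\end{equation}
Here $\gamma^2=\E_f(s')^2/I^2-1-(\E_fss')^2/I^3$ is the squared curvature of the location family of $f$, and $\rho=\E_fs^3/I^{3/2}=2\E_fss'/I^{3/2}$. The next theorem is our main result.

\begin{Theorem}\label{lower}
Suppose (\ref{ass}) holds and let $\nu\in(0,1)$. If $\tau$ is sufficiently small and $d\leq1/\lambda+\kappa-\nu$, then $\liminf_n\mathcal R_n(d,\tau)>0$.
\end{Theorem}

The proof uses only the noise law $f_0$ under $H_0$, and only degree parameters within $O(\tau)$ of a constant. Suppose $\int e^{10y}f(y)\,dy<\infty$. Then the distributions used in Theorems \ref{strict} and \ref{lower} belong to the model of \cite{YHS23} with two communities and $np_n=d$, so both theorems apply to the hypotheses of that paper as well.

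The usual second moment calculation is not available for Theorem \ref{lower}, because the null likelihood is an integral over $n$ interacting parameters. Instead we reveal the parameters gradually while deleting edges, and we show that revealing one parameter makes up for deleting $\kappa/2$ edges. The idea of comparing two partial derivatives along such a path comes from Aizenman and Grimmett \cite{AG91}. Here the comparison is needed with the sharp constant.

Next we construct a matching test. As in \cite{MNS15,JKL21}, it is based on cycles. Let $\mu$ be a law on $J$ with mean $\bar a$, and let $m_0=\int yf(y)\,dy$. Consider a $k$-cycle $\mathcal C$ whose $2$-neighbourhood contains no other cycle, and orient the attached trees away from $\mathcal C$. For $u$ within distance one of $\mathcal C$, let $\tilde a_u$ be the average of $Y_{uv}-m_0-\bar a$ over the children $v$ of $u$, or $\bar a$ if there are none. For $u\in\mathcal C$ we take one scoring step and define
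\[
\hat a_u=\tilde a_u+\frac1{dI}\sum_{v\text{ child of }u}s(Y_{uv}-\tilde a_u-\tilde a_v),\qquad
T_\mu(\mathcal C)=\prod_{uv\in\mathcal C}X(Y_{uv}-\hat a_u-\hat a_v).
\]
Let $\E_\mu$ refer to a $k$-cycle with independent Poisson$(d)$ Galton--Watson trees attached, on which $Y_{uv}=a_u+a_v+\eps_{uv}$ with independent $a_u\sim\mu$ and $\eps_{uv}\sim f_0$. Put
\[
m(\mu)=\E_\mu T_\mu,\qquad g(\mu)=\E_\mu\Big[T_\mu\prod_{e\in\mathcal C}X(\eps_e)\Big].
\]

It remains to choose $\mu$. The star of a node is the list of its log-weights in random order. Let $\widehat\Psi$ be the empirical law of the stars. Let $\Psi(\mu,F)$ be the law of $(a_0+a_l+\eps_l)_{1\leq l\leq D}$, where $D\sim\mathrm{Poisson}(d)$, $a_l\sim\mu$ and $\eps_l\sim F$ are independent. We metrize weak convergence by $\sum_j2^{-j}|\Psi h_j-\Psi'h_j|$ for suitable continuous functions $|h_j|\leq1$. Let $\hat\mu$ minimize the distance from $\widehat\Psi$ to $\Psi(\mu,f_0)$. The test rejects $H_0$ if this distance is at most $n^{-1/4}$, there is at least one cycle as above, and the average of $T_{\hat\mu}$ over these cycles is at least $m(\hat\mu)+g(\hat\mu)/2$.

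\begin{Theorem}\label{upper}
Suppose (\ref{ass}) holds and let $\nu\in(0,1)$. If $\tau$ is sufficiently small and $d=1/\lambda+\kappa+\nu$, then the largest type I and type II errors of this test tend to zero as $n\to\infty$ and then $k\to\infty$. Hence $\mathcal R_n(d,\tau)\to0$ for all $d\geq1/\lambda+\kappa+\nu$.
\end{Theorem}

Theorems \ref{lower} and \ref{upper} together give
\begin{equation}\label{final}
d^*(\tau)=\frac1\lambda+2+2\gamma^2+\rho^2+o(1)\qquad\text{as }\tau\to0 .
\end{equation}
The test depends on $f$, $\tau$ and $d$, but not on $w$ or on the null noise law. We do not determine $d^*(\tau)$ exactly for fixed $\tau$.

\section{Examples}\label{ex}

Raising $d$ by $\kappa$ adds about $n\kappa/2$ edges. Thus (\ref{final}) says that each degree parameter costs $\kappa/2$ edges.

\subsection{Lognormal weights}
If $f$ is standard normal, then $\kappa=2$ and $\lambda=\tau^2-\tau^4+O(\tau^6)$. The critical degree moves from $\tau^{-2}+1+o(1)$ to $\tau^{-2}+3+o(1)$. This agrees with a count of degrees of freedom. By (\ref{kappa}), $\kappa=2$ forces $s'$ to be constant, so the count is correct only for normal $f$.

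\subsection{Ratios of Gamma variables}
Let $e^{\eps}$ be the ratio of two independent Gamma variables of shape $b$. Then $s=b(2U-1)$ and $s'=2bU(1-U)$ with $U\sim\mathrm{Beta}(b,b)$, and
\[
\kappa=\frac{2(b+1)(2b+1)}{b(2b+3)} .
\]
Log-logistic weights ($b=1$) have $\kappa=12/5$. As $b\to0$, the price grows without bound.

\section{Proof of main results}\label{proof}

We first record some consequences of (\ref{ass}). Since $\log\{f(y-b)/f(y)\}=bs(y)+O(b^2)$, the score is sub-Gaussian under $f$. Since $X=\tanh\{(V(y+\tau)-V(y-\tau))/2\}$, the functions $X',X'',X'''$ are uniformly $O(\tau)$. As $\tau\to0$, we have $X/\tau\to s$, $X'/\tau\to s'$ and $\lambda/\tau^2\to I$. The function $s_0=-f_0'/f_0$ satisfies
\begin{equation}\label{s0}
s_0-s=O(\tau),\qquad s_0-s=O(\tau^2(1+|s|)),\qquad s_0'-s'=O(\tau).
\end{equation}

If $a$ is known, the likelihood ratio of the alternative to the null with noise $f_0$ is
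\begin{equation}\label{LR}
L=\E_\sigma\prod_{ij:\,i\sim j}(1+\sigma_i\sigma_jX_{ij})=\sum_{H\text{ even}}\ \prod_{e\in H}X_e,\qquad X_{ij}=X(Y_{ij}-a_i-a_j).
\end{equation}
Every even set is an edge-disjoint union of cycles. Hence, given the graph, the null second moment of $L$ is at most $\exp(\sum_{\mathcal C}\lambda^{|\mathcal C|})$. For both lower bounds we put a prior on $a$ and bound the divergence between the resulting alternative $P$ and null $Q$. This suffices because $\mathcal R_n\geq\frac12\exp\{-\mathrm{KL}(P\|Q)\}$.

\medskip
\noindent{\bf Constants.} We now prepare the proof of Theorem \ref{lower}. Put $d_0=1/\lambda+\kappa-\nu$. For $\alpha,\beta\in C_c^\infty(\mathbb R)$ let
\[
G_1=\E_fs'\alpha\,\E_fs\beta+\E_fs'\beta\,\E_fs\alpha,\qquad G_2=\E_f\alpha^2\,\E_f\beta^2+(\E_f\alpha\beta)^2 .
\]
As $(\alpha,\beta)\to(s',s)$ in $L^2(f)$, both tend to $\kappa I^3/2$. So we can fix $\alpha,\beta$ and $\eta\in(0,1/2)$ with
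\begin{equation}\label{choice}
\begin{split}
4e^{-\eta}\big\{1-(\tfrac12+\eta)(1+5\sqrt\eta)\big\}\frac{G_1^2}{I^3G_2}&>\kappa-\frac\nu4,\\
\Big(\kappa-\frac\nu2\Big)e^{-2\eta}(1-\eta)&>\kappa-\frac{3\nu}4 .
\end{split}
\end{equation}
After a translation, $0$ is the midpoint of $J$. Let the $a_i$ be i.i.d.\ with density $\pi(a)\propto(1-a^2/h^2)_+^2$, where $h=\tau\sqrt{10/\eta}$. This density has Fisher information $\eta/\tau^2$, and its support lies in $J$ for small $\tau$.

\medskip
\noindent{\bf Interpolating experiments.} Take $N$ nodes, each pair adjacent with probability $d/n$. Each node tosses a coin with success probability $p=1-e^{-r}$. Each edge tosses one coin at each of its ends, with success probability $1-e^{-\vartheta/d_0}$. If any coin at $i$ succeeds, $a_i$ is revealed. Otherwise $i$ is \emph{hidden}. The data consist of the graph, the coins, the log-weights and the revealed values. Let $\K=\K_N(d,r,\vartheta)$ be $\mathrm{KL}(P\|Q)$ for these data. It is finite because $L\leq2^N$. The parameters range over
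\[
n\leq N\leq n+n/d_0^2,\qquad d_0-\kappa\leq d\leq d_0,\qquad \eta\leq r\leq2\eta+\log(1/\eta),\qquad 0\leq\vartheta\leq\eta .
\]
In what follows, $o(1)$ refers to $\tau\to0$, uniformly in these parameters and in $n\geq n_0(\tau)$. In particular $d\tau^2I=1+o(1)$. Constants in $O$ and $\lesssim$ depend on neither $\tau$ nor $n$. Constants in $O_\tau$ may depend on $\tau$ but not on $n$.

Let $\E$ denote expectation under $P$. Let $\la\cdot\ra$ and $\la\cdot\ra_0$ be the posterior expectations under $P$ and $Q$. Let $\Delta_i$ be the divergence of the $P$-posterior of $a_i$ from its $Q$-posterior, and define $\Delta_{ij}$ likewise for $(a_i,a_j)$. The chain rule gives
\begin{equation}\label{der}
\partial_r\K=\E\sum_i\Delta_i,\qquad \partial_\vartheta\K=d_0^{-1}\,\E\sum_iD_i\Delta_i .
\end{equation}
Put
\[
q=q_N=\E\la\sigma_1\sigma_2\ra^2,\qquad u_N=\E\la a_1\ra^2,\qquad \Gamma_N=N^{-2}\sum_{j,k}\E\,\mathrm{Cov}(a_j,a_k\mid\text{data})^2,
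\]
and $h_{ij}=\E[\sigma_i\sigma_j\mid\text{data},a_i,a_j]$. Conditioning on $a_i$ has the same effect as making the node coin at $i$ succeed. Therefore
\begin{equation}\label{pair}
\E h_{ij}^2\leq q/p^2,\qquad \E[\Delta_{ij}\mid\text{graph}]\leq\E[\Delta_i+\Delta_j/p\mid\text{graph}].
\end{equation}
Our error terms are expressed through
\[
\cE=1/n+(q_N-q_{N-2})+(u_N-u_{N-2})+\Gamma_{N-1}+\Gamma_{N-2}.
\]
Each summand is nonnegative, since adding a node adds data.

We use four lemmas, whose proofs are given in Subsection \ref{lemmas}. The first two give the value of an edge and the value of a degree parameter.

\begin{Lemma}\label{edge}
We have $\partial_d\K\leq(1+o(1))\,nq/(4d)+o(1)\,\partial_r\K$.
\end{Lemma}

\begin{Lemma}\label{node}
We have
\[
(1+o(1))\,\partial_r\K+o(1)\,\partial_\vartheta\K\geq\Big(\kappa-\frac\nu4\Big)e^{-r}\frac{nq}{4d}-O_\tau(n\cE).
\]
\end{Lemma}

\begin{Lemma}\label{err}
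For fixed $d$ and $\vartheta$, the average of $\cE$ over $N$, and over $r$ in an interval of length $\eta$, is $O_\tau(1/n)$.
\end{Lemma}

\begin{Lemma}\label{cycle}
Let $d=1/\lambda+\kappa+\nu$. If $\tau$ is sufficiently small, then for all $k\geq3$ and all laws $\mu$ on $J$, we have $g(\mu)>0$ and
\[
d^kg(\mu)^2/\E_\mu T_\mu^2\geq\tfrac12(1+\lambda\nu/2)^k .
\]
\end{Lemma}

\subsection{Proof of Theorem \ref{strict}}

Here we take the $a_i$ uniform on $J$, and each node tosses a fair coin. We hide $a_u$ if $u$ has degree two, its coin shows heads, and the coins of both its neighbours show tails. We reveal the coins and all the other $a_i$, which can only increase the divergence.

An even set contains both or neither of the edges $e,e'$ at a hidden node. So the new likelihood ratio is (\ref{LR}) with each such product $X_eX_{e'}$ replaced by its conditional expectation under $Q$. The resulting factors are independent and centred, and the new ones have a common variance $\theta\lambda^2$ with $\theta\leq1$. If $\theta=1$, then $X(y-a)X(y'-a)$ does not depend on $a\in J$ for any $y,y'$, so $X$ is constant. Since $\int f_0X=0$, this forces $X=0$, and $f$ would be periodic. Hence $\theta<1$. If $H(\mathcal C)$ counts the hidden nodes on $\mathcal C$, we get
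\[
\mathrm{KL}(P\|Q)\leq\E\sum_{\mathcal C}\lambda^{|\mathcal C|}\theta^{H(\mathcal C)} .
\]

Let $d\leq2/\lambda$ and condition on the presence of a given $k$-cycle. Choose $\lfloor k/3\rfloor$ disjoint triples of consecutive nodes and visit their middle nodes in turn. At each one, examine the unexamined pairs outside the cycle until an edge is found. If one is found, remove its other endpoint from the list. At least half of the middle nodes are visited. For large $n$, each visited node is hidden with conditional probability at least $e^{-4/\lambda}/8$. With $c=(1-\theta)e^{-4/\lambda}/8$, it follows that
\[
\mathrm{KL}(P\|Q)\leq\sum_{k\geq3}(d\lambda)^k(1-c)^{k/6-1}.
\]
This is finite for some $d>1/\lambda$. \qed

\subsection{Proof of Theorem \ref{lower}}

By monotonicity it is enough to treat $d=d_0$. Let $t_1=\log(1/\eta)$ and $r_0\in[\eta,2\eta]$. For $0\leq t\leq t_1$ set
\[
r(t)=r_0+t,\qquad\vartheta(t)=\eta t/t_1,\qquad d(t)=d_0-(\kappa-\nu/2)e^{-2\eta}(1-e^{-t}).
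\]
Then $|d'(t)|\leq(\kappa-\nu/2)e^{-r(t)}$. By Lemmas \ref{edge} and \ref{node}, for small $\tau$ the derivative of $\K$ along this path is at least
\[
\Big(1-\frac{\kappa-\nu/2}{\kappa-\nu/4}-o(1)\Big)\partial_r\K+\Big(\frac\eta{t_1}-o(1)\Big)\partial_\vartheta\K-O_\tau(n\cE)\ \geq\ -O_\tau(n\cE).
\]

At the start of the path, $\K_N(d_0,r_0,0)\geq\K_n(d_0,0,0)$ by data processing. At its end, (\ref{choice}) gives $d\leq1/\lambda-\nu/4$, so $Nd\lambda/n\leq1-\lambda\nu/8$ for small $\tau$. Revealing all the $a_i$ and using (\ref{LR}), we bound the final value of $\K$ by $\sum_k(Nd\lambda/n)^k=O_\tau(1)$.

Now integrate over $t$ and average over $N$ and $r_0$. By Lemma \ref{err}, $\K_n(d_0,0,0)=O_\tau(1)$, which proves the theorem. \qed

\subsection{Proof of Theorem \ref{upper}}

We first check identifiability. By de Finetti's theorem, $\Psi(\mu,F)$ determines the law of the random measure $\delta_{a_0}*\mu*F$. Suppose $\Psi(\mu',F)=\Psi(\mu,f_0)$. Then $\mu'=\mu*\delta_c$ for some $c$, and $\mu*F=\mu*f_0*\delta_{-2c}$. The characteristic function of $\mu$ has isolated zeros, so $F=f_0*\delta_{-2c}$. Thus the two pairs generate the same log-weights on every graph. In particular, $\mu\mapsto\Psi(\mu,f_0)$ is a continuous injection on a compact set.

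Let $\mu_n$ be the empirical law of $a$. Under $H_0$ with noise $F_n$, the expected distance from $\widehat\Psi$ to $\Psi(\mu_n,F_n)$ is $O_\tau(n^{-1/2})$, because the stars at two nodes are independent given that the nodes are not adjacent. Under $H_1$ the same holds with $F_n=f_0$. Indeed, two stars form a forest with probability $1-O_\tau(1/n)$, and the signs $\sigma_i\sigma_j$ on a forest are independent.

Fix $k$ and consider a sequence of null or alternative distributions. The distance condition holds with probability tending to one under $H_1$. Under $H_0$ we need only consider subsequences on which its probability is bounded away from zero. In both cases, after passing to a further subsequence, $\Psi(\mu_n,F_n)\to\Psi(\mu,f_0)$ for some $\mu$. Then $F_n$ is tight, every limit of $(\mu_n,F_n)$ is equivalent to $(\mu,f_0)$ in the above sense, and $\hat\mu\to\mu$ in probability.

The number of $k$-cycles converges to a Poisson variable with mean $d^k/(2k)$. Their $2$-neighbourhoods, with the log-weights, converge to independent copies of a single law. Under $H_0$ this is the law defining $\E_\mu$. Under $H_1$ the signs are uniform subject to having product one around the cycle, so the law has density $1+\prod_{e\in\mathcal C}X(\eps_e)\leq2$ with respect to the former. Hence $T_\mu$ has limiting mean $m(\mu)$ or $m(\mu)+g(\mu)$, and limiting variance at most $2\E_\mu T_\mu^2$. The functions $T$, $m$ and $g$ are bounded and continuous. By Chebyshev's inequality, each limiting error is at most
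\[
\mathbb P\Big(\mathrm{Poisson}\Big(\frac{d^k}{2k}\Big)<\frac{d^k}{4k}\Big)+\frac{32k\,\E_\mu T_\mu^2}{d^kg(\mu)^2}.
\]
By Lemma \ref{cycle}, this tends to zero as $k\to\infty$, uniformly in $\mu$. \qed

\subsection{Proof of lemmas}\label{lemmas}

\subsubsection{Proof of Lemma \ref{edge}}

The derivative $\partial_d\K$ is $\binom N2/n$ times the expected increase in divergence caused by adding the edge $12$, given that it is absent. We bound this increase by nonnegative functions of the existing data. The conditioning then costs only a factor $(1-d/n)^{-1}$.

With probability $O(1/d)$, one of the two new coins succeeds. The increase is then at most the conditional divergence of $(a_1,a_2,Y_{12})$, which is at most $\Delta_{12}+\lambda\la h_{12}^2\ra$. Otherwise it is the divergence between the predictive densities
\[
p_1(y)=\la f_0(y-b)\ra+\la h_{12}\,(f_0X)(y-b)\ra,\qquad p_0(y)=\la f_0(y-b)\ra_0,\qquad b=a_1+a_2 .
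\]
Since $|b|\leq2h$, both densities are at least $f\exp\{-O(\tau)(1+|s|)\}$. Moreover
\[
f_0(\cdot-b)=f+O(\tau e^{|s|}f),\qquad (f_0X)(\cdot-b)=\tau sf+O(\tau^2e^{|s|}f).
\]
With Pinsker's inequality, this gives
\[
|p_1-p_0|\leq\tau|s|f\,|\la\sigma_1\sigma_2\ra|+O\big(\tau^2\la|h_{12}|\ra+\tau\Delta_{12}^{1/2}\big)e^{|s|}f .
\]
Now use $\mathrm{KL}(p_1\|p_0)\leq\frac12\int(p_1-p_0)^2/\min(p_1,p_0)$ and $(x+y)^2\leq(1+\tau)x^2+(1+1/\tau)y^2$. By (\ref{pair}), the expected increase is at most $(1+o(1))\tau^2Iq/2+o(1)\E\Delta_1$. The lemma follows from (\ref{der}). \qed

\subsubsection{Proof of Lemma \ref{node}}

We use the following form of a theorem of Le, Levina and Vershynin, which extends work of Feige and Ofek \cite{FO05}.

\begin{Proposition}[{\cite[Theorem 1.1]{LLV17}}]\label{llv}
Consider a graph on $N$ nodes whose edges are independent and have probabilities at most $\bar d/N$, where $\bar d\geq1$. Let $\xi$ be its adjacency matrix. With probability at least $1-1/N$, the following holds. If $\xi'$ is obtained by deleting all edges at some set of at most $10N/\bar d$ nodes, and has maximal degree $d'$, then $\|\xi'-\E\xi\|_{\rm op}\leq C_0(\sqrt{\bar d}+\sqrt{d'})$, where $C_0$ is an absolute constant.
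\end{Proposition}

We bound $\Delta_i$ from below by a test function. For probability measures $P',Q'$ and a function $|\varphi|\leq\eta$,
\begin{equation}\label{var}
\mathrm{KL}(P'\|Q')\geq\E_{P'}\log(1+\varphi)-\E_{Q'}\varphi\geq\E_{P'}\varphi-\E_{Q'}\varphi-(\tfrac12+\eta)\E_{P'}\varphi^2 .
\end{equation}

\medskip
\noindent{\bf Step 1: the test function.}
Let $\zeta=d^{-1/100}$. Let $\chi$ equal one for $|a|\leq(1-2\zeta)h$, equal zero for $|a|\geq(1-\zeta)h$, and be linear in between. Then $\psi=(\chi\pi)'/\pi$ satisfies
\begin{equation}\label{psi}
|\psi|\lesssim d^{0.51},\qquad\E\psi(a_i)^2\leq(\eta+o(1))dI,\qquad\mathbb P(\chi(a_i)\neq1)=o(1).
\end{equation}
For a hidden node $i$ define
\[
S_i=\chi(a_i)\sum_{l\sim i}s_0(Y_{il}-a_i-a_l)+\psi(a_i),\qquad
\tilde S_i=\chi(a_i)\sum_{l\sim i}s_0(Y_{il}-a_i)+\psi(a_i).
\]
Integration by parts in $a_i$ gives $\la S_i\ra_0=0$. This is all we need to know about the null posterior. For all values of $a$, both $|S_i|$ and $|\tilde S_i|$ are bounded by the observable quantity
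\[
M_i=\Big|\sum_{l\sim i}s(Y_{il})\Big|+C_1(\tau D_i+d^{0.51}),
\]
where $C_1\geq1$ is a suitable constant.

Delete $i$, its edges and their coins, and let $\la\cdot\ra'$ be the $P$-posterior in the remaining experiment with $N-1$ nodes. We call its data the cavity data. Put $C_{jk}=\la\sigma_j\sigma_k\ra'$ for $j\neq k$, $C_{jj}=0$, and
\[
\alpha_l=\xi_{il}\,\alpha(Y_{il}-\la a_l\ra'),\qquad\beta_l=\xi_{il}\,\beta(Y_{il}-\la a_l\ra'),\qquad U_i=\sum_{j\neq k}C_{jk}\alpha_j\beta_k .
\]
Our test function is $T_i\tilde S_i$, where
\[
T_i^0=\frac{G_1U_i}{I^2G_2d^2}\,I[i\text{ is hidden}],\qquad T_i=T_i^0\,I[\,|T_i^0|M_i\leq\eta\,].
\]
In Steps 2--4 we fix $i$, drop it from $U,S,\tilde S,M$, and condition on $i$ being hidden. The $\xi_{il}$ are then independent Bernoulli$(p')$ variables with $Np'=d+O(1)$, and the law of the cavity data is unchanged.

\medskip
\noindent{\bf Step 2: the matrix $C$.}
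In Steps 2--4, norms and matrix products use averages in place of sums. Thus $\|v\|^2$, $\|C\|^2$ and $(Cv)_j$ are the averages of $v_j^2$, $C_{jk}^2$ and $C_{jk}v_k$. We have $\E\|C\|^2=q+O(\cE)$. Let $z_l=a_l-\la a_l\ra'$ and
\[
Z=\sqrt d\,\|C\one\|+\|Cz\|+\tau\|C\sigma\|+\tau^2\|C\| .
\]
We claim that
\begin{equation}\label{Z}
\E\|C\one\|^2=O(1/n),\qquad\E Z^2=o(q/d)+O_\tau(\cE).
\end{equation}

Restoring the unit diagonal changes $C$ by $O(1/n)$ in operator norm and makes it a positive semidefinite contraction. Hence $\E\|C\one\|^2\leq\E\bar\sigma^2+O(1/n)=O(1/n)$, where $\bar\sigma$ is the average label. Next, given the cavity data, the mean of $\|Cz\|^2$ is the inner product of $C^2$ with the posterior covariance matrix of $a$. Since $\|C^2\|\leq\|C\|$, we get $\E\|Cz\|^2\leq q/d^2+d^2\Gamma_{N-1}$.

Let $R$ be the average of $\sigma_l\sigma_l'$, where $\sigma'$ is a posterior sample. By H\"older's inequality, $\E\|C\sigma\|^2\leq\E|R|^3+O(1/n)$, while $\E R^2\leq q+O(1/n)$. So (\ref{Z}) follows once we show that
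\begin{equation}\label{R}
\mathbb P(|R|>2d^{-1/4})=O_\tau(1/n).
\end{equation}
Suppose first that all of $a$ is revealed. For $c>0$ we have $P(L<e^{-cn})\leq e^{-cn}$. Bayes' formula then gives
\[
\mathbb P(|R|>d^{-1/4})\leq e^{-cn}+e^{cn}\,\E_{\sigma,\sigma'}\Big[I[|R|>d^{-1/4}]\prod_{j<k}\Big(1+\frac{d\lambda}n\sigma_j\sigma_k\sigma_j'\sigma_k'\Big)\Big],
\]
where on the right $\sigma,\sigma'$ are independent and uniform. Since $Nd\lambda/n\leq1+O(1/d)$, the last expectation is at most
\[
N\max_{|x|>d^{-1/4}}\exp\{(N-1)(O(x^2/d)-x^4/12)\}.
\]
Thus the probability is $O_\tau(e^{-cn})$ for some $c=c(\tau)>0$. Now $\E R^{2m}$ is an average of expected squares of posterior means, so it decreases when parameters are hidden. Hence $\E R^{2m}\leq d^{-m/2}+O_\tau(e^{-cn})$ in our experiment too. Markov's inequality with $m=\lceil\log n\rceil$ proves (\ref{R}).

\medskip
\noindent{\bf Step 3: moments of $U$.}
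Let $\E_*$ denote expectation given the cavity data, $\sigma$ and $a$. Under $\E_*$ the entries of row $i$ are independent. For a variable $\Phi$, write $\Phi^\circ=\Phi-\E_*\Phi$. We have $\E_*\alpha_l=p'v_l$, where
\[
v_l=\E_f\alpha+(a_i+z_l+\tau\sigma_i\sigma_l)\E_f\alpha'+O(\tau^2).
\]
Therefore $|(Cv)_j|\lesssim|(C\one)_j|+\tau\|C_{j\cdot}\|$ and $\|Cv\|\lesssim Z$, and the same holds for $\beta$.

Decompose $U=U^{(0)}+U^{(1)}+U^{(2)}$, with $U^{(0)}=\E_*U$ and $U^{(2)}=\sum C_{jk}\alpha_j^\circ\beta_k^\circ$. The term $U^{(1)}$ is linear in the $\alpha_j^\circ$ and $\beta_j^\circ$, with coefficients of the form $(N-1)p'(Cv)_j$. Also $|U^{(0)}|\lesssim d^2(\|C\one\|+\tau\|Cv\|)$.

Let $\Phi=\sum_l\xi_{il}\phi_l$, where $\phi_l$ depends on the row only through $Y_{il}$ and has bounded conditional moments. In the expansion of a mixed moment of the centred variables, a term vanishes unless every index occurs at least twice, and each distinct index contributes a factor $O(p')$. A product of two or more entries of $C$ is bounded by the sum of the squares of two of them. Consequently, for $m\in\{2,4\}$ and $m'\in\{0,2,4\}$,
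\begin{align}
\E_*U^m(\Phi^\circ)^{m'}&\lesssim d^{m+m'/2}\|C\|^2+O_\tau(\|C\one\|^2),\label{crude}\\
\E_*(U^{(0)}+U^{(1)})^2(\Phi^\circ)^{m'}&\lesssim d^{3+m'/2}Z^2.\label{low}
\end{align}
These bounds are uniform in $a_i$. Also $\E_*(U^{(2)})^2=(G_2+o(1))d^2\|C\|^2$.

Now take $\phi_l=s_0(Y_{il}-a_i)$, so that $\tilde S=\chi(a_i)\Phi+\psi(a_i)$. The expansion of $\E_*(U^{(2)}\Phi^\circ)^2$ involves two pairs of indices and two single indices. There are three kinds of nonzero terms.
\begin{itemize}
\item The pairs coincide, and the single indices equal a third index. These terms sum to $(IG_2+o(1))d^3\|C\|^2$.
\item The pairs coincide and contain both single indices. These terms sum to $O(d^2\|C\|^2)$.
\item The pairs are $\{j,k\}$ and $\{j,k'\}$ with $k\neq k'$, and the single indices are $k,k'$. The expectations at $k$ and $k'$ have the form $p'(\text{constant}+o(1))$. These terms sum to $o(d^3\|C\|^2)+O_\tau(\|C\one\|^2+1/n)$.
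\end{itemize}
By (\ref{s0}), $\E_*\Phi=O(1)+O_\tau(|\bar\sigma|+|N^{-1}\sum_{l\neq i}a_l|)$. Hence $\E U^2(\E_*\Phi)^2\lesssim d^2q+O_\tau(1/n)$. Since $a_i$ is independent of $(C,Z)$, the bounds (\ref{psi}), (\ref{Z}) and (\ref{low}) give $\E U^2\psi(a_i)^2\leq(2\eta+o(1))IG_2d^3q+O_\tau(\cE)$. Combining these estimates with (\ref{Z}), (\ref{low}) and Minkowski's inequality, we obtain
\begin{equation}\label{second}
\E U^2\tilde S^2\leq(1+5\sqrt\eta)\,IG_2\,d^3q+O_\tau(\cE).
\end{equation}

\medskip
\noindent{\bf Step 4: the correlation of $U$ and $S$.}
Write $y_l=Y_{il}-a_i-a_l$. Under $P$, integration by parts in $a_i$ shows that $\chi(a_i)\sum_{l\sim i}s(y_l-\tau\sigma_i\sigma_l)+\psi(a_i)$ is orthogonal to $U$. Since $f(y\mp\tau)=f_0(y)(1\pm X(y))$, subtracting it from $S$ gives
\[
\E US=\E\Big[\chi(a_i)\,U\sum_l\omega_l\Big],\qquad\omega_l=\xi_{il}\frac{\sigma_i\sigma_lX'(y_l)}{1+\sigma_i\sigma_lX(y_l)} .
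\]
For bounded $\varphi$ we have the exact formula $\E_*\omega_l\varphi(y_l)=p'\sigma_i\sigma_l\int f_0X'\varphi$.

Expand $U\sum_l\omega_l$. The terms $C_{jk}\alpha_j\beta_k\omega_l$ with $l\notin\{j,k\}$ have total conditional mean $O_\tau(\|C\|(|\bar\sigma|+1/n))$. They contribute at most $q+O_\tau(1/n)$ in absolute value. With $x_l=a_i+z_l$, the terms with $l=j$ have total conditional mean
\[
(p')^2\sum_{j\neq k}C_{jk}\,\sigma_i\sigma_j\int f_0X'\alpha(\cdot+x_j)\,\Big\{\int f_0\beta(\cdot+x_k)+\sigma_i\sigma_k\int f_0X\beta(\cdot+x_k)\Big\}.
\]
Averaging over $\sigma_i$ removes the first term in braces and leaves
\[
(p'\tau)^2\sum_{j\neq k}C_{jk}\sigma_j\sigma_k\{\E_fs'\alpha\,\E_fs\beta+o(1)\}.
\]
Here the $o(1)$ is uniform and depends only on the cavity data and on $a_i,a_j,a_k$. We may therefore replace $\sigma_j\sigma_k$ by the cavity version of $h_{jk}$, and control this error by (\ref{pair}) and the Cauchy--Schwarz inequality. The terms with $l=k$ are symmetric. Since $\E C_{jk}\sigma_j\sigma_k=q_{N-1}$,
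\begin{equation}\label{first}
\E US=(G_1+o(1))\,dq/I+O_\tau(\cE).
\end{equation}

\medskip
\noindent{\bf Step 5: the main term.}
From now on we remove the conditioning. A node is hidden with probability $(1+o(1))e^{-r-\vartheta}$. We have $\E_*\sum_{l\sim i}s(Y_{il})=O(\sqrt d)$, so (\ref{crude}) gives
\begin{equation}\label{clip}
\E|T_i-T_i^0|M_i+d\,\E(T_i-T_i^0)^2\lesssim\E(T_i^0M_i)^4\lesssim d^{-1.96}q+O_\tau(1/n).
\end{equation}
By (\ref{choice}) and (\ref{second})--(\ref{clip}), there is a constant $c>0$ such that
\begin{equation}\label{mainterm}
\sum_i\E\big[T_iS_i-(\tfrac12+\eta)T_i^2\tilde S_i^2\big]\geq\Big(\kappa-\frac\nu4+c\Big)e^{-r}\frac{nq}{4d}-O_\tau(n\cE).
\end{equation}
Apply (\ref{var}) to the two posteriors of $a_i$, with $\varphi=T_i\tilde S_i$, and use $\la S_i\ra_0=0$. This shows that $\partial_r\K$ is at least the left side of (\ref{mainterm}) minus $\E|\Xi|$, where
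\[
\Xi=\sum_iT_i\big(\la S_i-\tilde S_i\ra-\la S_i-\tilde S_i\ra_0\big).
\]
It remains to prove that
\begin{equation}\label{Xi}
\E|\Xi|\leq o(1)\,(\partial_r\K+\partial_\vartheta\K+nq/d)+O_\tau(n\cE).
\end{equation}

Round $s'$ to a grid of mesh $d^{-1/10}$ and call the result $b$. Put $W_{il}=\xi_{il}b(Y_{il})I[D_i,D_l\leq2d]$. Then $S_i-\tilde S_i=-\sum_lW_{il}a_l+\sum_{l\sim i}\varrho_{il}$, where $\varrho_{il}$ is a function of the data and $(a_i,a_l)$, and
\begin{equation}\label{rho}
|\varrho_{il}|\lesssim\tau\big(o(1)+I[\chi(a_i)\neq1]+I[D_i>2d]+I[D_l>2d]\big).
\end{equation}
We treat the two parts separately.

\medskip
\noindent{\bf Step 6: the nonlinear part.}
We claim that
\begin{equation}\label{rho2}
\E\,T_i^2\sum_{l\sim i}\varrho_{il}^2=o(q/d^2)+O_\tau(1/n).
\end{equation}
For the first two terms of (\ref{rho}), use (\ref{crude}) with $\Phi=D_i$, together with (\ref{psi}). For the third, also use $D_iI[D_i>2d]\leq2(D_i-d)^2/d$. For the fourth, let $\Phi$ count the neighbours of $i$ whose degree in the cavity graph exceeds $2d-1$. By Chebyshev's inequality, at most $N/d$ nodes have such a degree, except with probability $O_\tau(1/n)$. Outside that event $\E_*\Phi=O(1)$, and (\ref{crude}) applies again. This proves (\ref{rho2}).

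Let $\theta=o(1)$ tend to zero slowly. Since $|T_i|\leq d^{-0.51}$, the functions $\pm(d/\theta)T_i\varrho_{il}$ are bounded by $\eta$. By (\ref{var}),
\[
|T_i(\la\varrho_{il}\ra-\la\varrho_{il}\ra_0)|\leq\frac\theta d\Delta_{il}+\frac d\theta T_i^2\la\varrho_{il}^2\ra .
\]
Sum over adjacent pairs and take expectations. The first term gives $O(\theta)\,\partial_\vartheta\K$, by (\ref{der}) and (\ref{pair}). The second gives $o(nq/d)+O_\tau(1)$, by (\ref{rho2}).

\medskip
\noindent{\bf Step 7: the linear part.}
Let $\delta_l=\la a_l\ra-\la a_l\ra_0$. We must bound $T^\top W\delta$, where products are now unnormalized and $|\cdot|$ is the Euclidean norm. Pinsker's inequality and (\ref{crude}) give
\begin{equation}\label{norms}
\E|\delta|^2\lesssim\partial_r\K/d,\qquad\E|T|^2\lesssim nq/d^2+O_\tau(1).
\end{equation}
The function $b$ is a linear combination of $O(d^{1/10})$ indicators, with coefficients of bounded absolute sum. Condition on $(\sigma,a)$ and apply Proposition \ref{llv} to each indicator. The conditional mean of $b(Y_{il})$ is $I+o(1)$. Hence, except with probability $O_\tau(1/n)$, we have $\|W-(dI/n)\one\one^\top\|_{\rm op}=o(d)$, and so
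\begin{equation}\label{TW}
|T^\top W\delta|\lesssim d\,|\delta|\Big(o(1)|T|+n^{-1/2}\Big|\sum_iT_i\Big|\Big).
\end{equation}
On the exceptional event, $|T^\top W\delta|=O_\tau(n)$.

To bound $\sum_iT_i$, let $T_1'$ be $T_1^0$ computed with node $2$ deleted, and let $T_2'$ be $T_2^0$ computed with node $1$ deleted. Posterior means are martingales under the addition of data. So the deletion changes $C_{jk}$ and $\la a_l\ra'$ by $q_{N-1}-q_{N-2}$ and $u_{N-1}-u_{N-2}$ in mean square, respectively. The functions $\alpha,\beta$ are bounded and Lipschitz, the neighbours of node $1$ are independent of its cavity data, and $\mathbb P(1\sim2)=d/n$. It follows that $\E(T_1^0-T_1')^2=O_\tau(\cE)$.

Given $(\sigma,a)$ and the data on the other $N-2$ nodes, $T_1'$ and $T_2'$ are independent. By (\ref{low}), and by (\ref{Z}) for $N-2$ nodes, their conditional means have second moment $o(q/d^2)+O_\tau(\cE)$. Thus $|\E T_1^0T_2^0|=o(q/d^2)+O_\tau(\cE)$. With (\ref{clip}), this gives
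\[
\frac1n\E\Big(\sum_iT_i\Big)^2=o(nq/d^2)+O_\tau(n\cE).
\]
Now (\ref{norms}), (\ref{TW}) and the Cauchy--Schwarz inequality yield
\[
\E|T^\top W\delta|\leq o(1)(\partial_r\K+nq/d)+O_\tau(n\cE).
\]
Together with Step 6, this proves (\ref{Xi}) and the lemma. \qed

\subsubsection{Proof of Lemma \ref{err}}

The differences $q_N-q_{N-2}$ and $u_N-u_{N-2}$ telescope, and $N$ takes at least $n/d_0^2$ values. For $\Gamma_N$ we use the pinning argument of Montanari \cite{M08}. Since $|a_j|\leq1$,
\[
-\partial_r\E\,\mathrm{Var}(a_k\mid\text{data})=\sum_j\E\,\mathrm{Var}\big(\E[a_k\mid\text{data},a_j]\bigm|\text{data}\big)\geq\sum_j\E\,\mathrm{Cov}(a_j,a_k\mid\text{data})^2 .
\]
Therefore $\int_0^\infty\Gamma_N\,dr\leq1/N$. \qed

\subsubsection{Proof of Lemma \ref{cycle}}

All expectations here are under $\E_\mu$, and all estimates are uniform in $\mu$. The errors $e_u=\tilde a_u-a_u$ have mean zero. By (\ref{ass}) and the Marcinkiewicz--Zygmund inequality, their $L^8$ norm is $O(d^{-1/2})$. Taylor's formula gives
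\begin{align*}
\hat a_u-a_u={}&\frac1{dI}\sum_vs(\eps_{uv})+e_u\Big(1-\frac1{dI}\sum_vs'(\eps_{uv})\Big)\\
&-\frac1{dI}\sum_vs'(\eps_{uv})e_v+O\Big(\frac1d\sum_v(e_u^2+e_v^2)\Big),
\end{align*}
where $v$ runs over the children of $u$. We have $\int sf_0=O(\tau^2)$ and $\int s'f_0=I+O(\tau^2)$. The $e_v$ are independent of each other and of the $\eps_{uv}$. Hence the last three terms are $O(1/d)$ in $L^4$.

The variables $\zeta_u=a_u-\hat a_u$, $u\in\mathcal C$, are i.i.d.\ and independent of the noise on $\mathcal C$. By the above,
\[
b:=\E\zeta_u=O(1/d),\qquad v:=\E\zeta_u^2=\frac{1+o(1)}{dI},\qquad\E\zeta_u^4=O(d^{-2}).
\]
Define
\[
K_1(x)=\frac1\lambda\int f_0(y)X(y)X(y+x)\,dy,\qquad K_2(x)=\frac1\lambda\int f_0(y)X(y+x)^2\,dy .
\]
Let $\mathbf K_j$ be the symmetric operator with kernel $K_j(\zeta+\zeta')$ on the $L^2$ space of the law of $\zeta_u$. Then $g(\mu)=\lambda^k\,\mathrm{tr}\,\mathbf K_1^k$ and $\E_\mu T_\mu^2=\lambda^k\,\mathrm{tr}\,\mathbf K_2^k$.

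Put $b_1=\lambda^{-1}\int f_0XX'$, $b_2=\lambda^{-1}\int f_0XX''$ and $b_3=\lambda^{-1}\int f_0(X')^2$. Then
\begin{align*}
K_1(x)&=1+b_1x+\tfrac12b_2x^2+O(|x|^3),\\
K_2(x)&=1+2b_1x+(b_2+b_3)x^2+O(|x|^3),
\end{align*}
and $|K_j(x)-1|\lesssim|x|+x^2$. So $\mathbf K_j$ is the projection onto the constants plus an operator $\mathbf B_j$ of Hilbert--Schmidt norm $O(d^{-1/2})$. Its top eigenvalue is
\[
\theta_j=1+(1,\mathbf B_j1)+\|\mathbf B_j1\|^2-(1,\mathbf B_j1)^2+O(d^{-3/2}),
\]
and the squares of its other eigenvalues sum to $O(1/d)$. Hence $\mathrm{tr}\,\mathbf K_j^k=(1+o(1))\theta_j^k$ uniformly in $k\geq3$, with
\begin{align*}
\theta_1&=1+2b_1b+(b_2+b_1^2)v+o(1/d),\\
\theta_2&=1+4b_1b+(2b_2+2b_3+4b_1^2)v+o(1/d).
\end{align*}
Since $b_1\to\E_fss'/I$ and $b_3\to\E_f(s')^2/I$, we obtain
\[
\frac{\theta_1^2}{\theta_2}=1-2(b_3+b_1^2)v+o(1/d)=1-\frac{\kappa+o(1)}d .
\]
Thus $d\lambda\,\theta_1^2/\theta_2=\lambda(d-\kappa-o(1))\geq1+\lambda\nu/2$ for small $\tau$. \qed

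\end{document}
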